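# SEQUENTIAL BAYESIAN LEARNING WITH RANDOM DECISION MAKING IN ARBITRARY NETWORKS: A DEGREE THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies Bayesian agents who act in sequence and draw their decisions from their posteriors. Each agent has a private signal and sees the decisions of some predecessors, specified by a fixed and commonly known network. If the number of observed decisions tends to infinity, we prove that the agents learn the true state on every network and for every identifiable signal model. Sparse networks behave very differently. Consider two equally likely hypotheses and Gaussian signals with signal-to-noise ratio $\rho$. If nobody observes more than $1/(25\rho)$ agents, then no network raises any agent's advantage over a coin toss by more than six percent of its value in isolation. With $\lceil1/\rho\rceil+2$ observations per agent, there is a network on which the expected fraction of errors vanishes. Analogous bounds hold for arbitrary signal distributions. For a Gaussian state in Gaussian noise, we find the exact threshold over all networks, for each maximal in-degree of at least three.

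***Index Terms*—** social learning, random decision making, posterior sampling, observation networks, phase transition

## 1. INTRODUCTION

A central question in social learning is which patterns of observation allow a population to find the truth. For agents who maximize expected utility, the answer depends on the tails of the signals. With bounded likelihood ratios, agents who see all previous decisions may herd on a wrong one [1, 2, 3]. With unbounded likelihood ratios, observing one recent predecessor is enough [4]. Sugano [5] recently constructed deterministic networks that learn from bounded signals, and proved that no single deterministic network does so for all bounded signals.

Wang and Djurić [6, 7] proposed that each agent draw its decision from its posterior, and obtained learning between two hypotheses when the entire history is observed. Arieli, Babichenko and Mueller-Frank [8] proved learning under the same rule when agents use the proportions of all previous decisions as a prior. Posterior samples have also been studied in finite groups that communicate repeatedly [9, 10]. In all of these settings, an agent receives an ever growing record of samples from the whole population or from fixed neighbors. They leave open what happens when agents act once and see an arbitrary part of the past.

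In this paper, we show that the number of observed decisions, called the in-degree, settles the question at both ends of its range, whatever the rest of the topology may be. Diverging in-degrees give learning in every identifiable model (Theorem 1). By [5], utility maximizers have this property on no deterministic network. For two equally likely hypotheses, in-degrees below a constant times the inverse signal strength give almost no aggregation on any network (Theorem 2). The order of this threshold is sharp, and for a Gaussian state we determine it exactly (Theorem 3). The main difficulty is Theorem 2, which must control exact Bayesian inference on graphs of unlimited depth, with arbitrary overlaps and out-degrees.

Section 2 formulates the problem, and Section 3 derives the agents' rule. The theorems are proved in Section 4. Section 5 evaluates the bounds and compares the two kinds of decision making, and Section 6 concludes.

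## 2. PROBLEM STATEMENT

A state $x$ is drawn from a prior on a Polish space. Given $x$, the agents $A_n$, $n\in\mathbb N^+$, receive independent signals $y_n$ with law $P_x$ on a standard Borel space. The model is *identifiable* if $x\mapsto P_x$ is injective.

A *network* is a deterministic sequence of sets $B_n\subseteq\{1,\dots,n-1\}$. The model and the network are known to all agents. Agent $A_n$ observes $y_n$ and the decisions $\alpha_{B_n}=(\alpha_i)_{i\in B_n}$. Using independent randomness, it draws

$$\alpha_n\sim p(x\mid \alpha_{B_n},y_n).\tag{1}$$

In particular, $\alpha_n$ has the same marginal law as $x$. We say that *asymptotic learning* occurs if $\alpha_n\to x$ in probability. All probabilities include the draw of $x$.

To measure accuracy, fix a square-integrable real statistic $\phi(y)$ and define

$$\psi(x)=\mathbb E[\phi(y)\mid x],\qquad \sigma^2=\mathbb E(\phi(y)-\psi(x))^2,\qquad v=\operatorname{Var}\psi(x),\qquad \gamma=v/\sigma^2 .$$

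Let $\mu_n=\mathbb E[\psi(x)\mid\alpha_{B_n},y_n]$ and $V_n=\mathbb E(\mu_n-\psi(x))^2$. We assume $v,\sigma^2>0$, since otherwise $V_n=0$. Two models receive special attention.

**The binary model.** The states $x=\pm1$ are equally likely, and the signal laws are arbitrary. The strength of a signal is

$$s=\mathbb Ez^2,\qquad z=\mathbb E[x\mid y],\tag{2}$$

and we assume $0<s<1$. An isolated agent is right with probability $(1+s)/2$. The choice $\phi=z$ gives $\psi(x)=sx$ and $\gamma=s/(1-s)$. The signal model of [6] is

$$\mathcal H_1\ (x=1):\ y_n\sim\mathcal N(\theta,\sigma_w^2),\qquad \mathcal H_0\ (x=-1):\ y_n\sim\mathcal N(0,\sigma_w^2).\tag{3}$$

Write $\rho=\theta^2/\sigma_w^2$. Here $\phi(y)=y$ gives $\gamma=\rho/4$. Also $z=\tanh Z$, where $Z$ is half the log-likelihood ratio, so

$$s\le\mathbb E[zZ]=\mathbb E[xZ]=\rho/4.\tag{4}$$

**The Gaussian-state model.** Here $x\sim\mathcal N(0,v)$, $P_x=\mathcal N(x,\sigma^2)$ and $\phi(y)=y$.

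## 3. THE BAYESIAN LEARNING METHOD

Let $\xi_n=\psi(\alpha_n)-\mu_n$ be the noise added by the random decision. By (1),

$$\mathbb E[\xi_n\mid x,y_{1:n},\alpha_{1:n-1}]=0,\qquad \mathbb E\xi_n^2=V_n.\tag{5}$$

Hence $\mathbb E(\psi(\alpha_n)-\psi(x))^2=2V_n$. In the binary model this becomes

$$p(\alpha_n\ne x)=V_n/(2v).\tag{6}$$

We now make the binary rule explicit. For a finite set $S$ of agents, let $m_S=\mathbb E[x\mid\alpha_S]$. The *social belief* of $A_n$ is $\pi_n=(1+m_{B_n})/2$.

Suppose that $m_{B_n}=m\in(-1,1)$. After the private signal, the posterior mean of $x$ is $(m+z)/(1+mz)$. The density of $P_x$ with respect to the marginal law of $y$ is $1+xz$. Integrating over that marginal law and using $\mathbb Ez=0$, we find that the mean decision in state $x$ is

$$f(x,m)=m+(x-m)g(m),\qquad g(m)=(1-m^2)\,\mathbb E\frac{z^2}{1+mz}.\tag{7}$$

Because $|z|\le1$ and

$$\frac{1-m^2}{1+mz}=1-zm-\sum_{r\ge2}(1-z^2)(-z)^{r-2}m^r,$$

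all Taylor coefficients of $g$ have absolute value at most $s$. Moreover, $0\le g(m)\le s(1+|m|)$. With $f_j=f(x,m_{B_j})$, the likelihood of the decisions is

$$p(\alpha_{1:n}\mid x)=\prod_{j=1}^n\frac{1+\alpha_jf_j}{2}.\tag{8}$$

Agent $A_n$ therefore acts in three steps.

**Step 1:** It sums the likelihood of $\alpha_{1:n-1}$ over the unobserved decisions and obtains $m_{B_n}$ from Bayes' rule.

**Step 2:** It combines $m_{B_n}$ with its private signal.

**Step 3:** It draws $\alpha_n$ from the resulting posterior.

## 4. ANALYSIS

### 4.1. Learning on every network of large in-degree

We first bound what is gained from a signal and what is lost by sampling. The argument is a quantitative relative of the improvement principle of [4] and its sampling version in [9]. Let $U_n=\mathbb E\operatorname{Var}(\psi(x)\mid\alpha_{B_n})$.

**Lemma 1.** *(a) $V_n\le U_n\sigma^2/(U_n+\sigma^2)$. (b) If $B_n$ contains $k\ge1$ agents $i$ with $V_i\le V$, then $U_n\le V(k+7)/(k+3)$.*

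*Proof:* (a) The estimators $\mathbb E[\psi(x)\mid\alpha_{B_n}]$ and $\phi(y_n)$ have uncorrelated errors, of variances $U_n$ and $\sigma^2$. Their best convex combination has the stated mean square error, and $\mu_n$ does at least as well.

(b) Order the $k$ agents as $i_1<\dots<i_k$. Later agents may depend on the sampling noise of earlier ones, so we average in order of time. Put

$$T_1=\psi(\alpha_{i_1}),\qquad T_r=(1-\lambda_r)T_{r-1}+\lambda_r\psi(\alpha_{i_r}),\qquad\lambda_r=\frac2{r+2},$$

and let $D_r=\mathbb E(T_r-\psi(x))^2$. By (5), $\xi_{i_r}$ is orthogonal to $T_{r-1}$, $\mu_{i_r}$ and $\psi(x)$. Convexity of the square then gives

$$D_r\le(1-\lambda_r)D_{r-1}+\lambda_rV+\lambda_r^2V.$$

We have $D_1\le2V$. If $D_{r-1}\le V+4V/(r+2)$, then

$$D_r\le V+\frac{4(r+1)V}{(r+2)^2}\le V+\frac{4V}{r+3}.$$

The claim follows from $U_n\le D_k$. $\square$

Say that every agent has *$k$-depth* at least $0$, and that an agent has $k$-depth at least $L+1$ if it observes $k$ agents of $k$-depth at least $L$. For example, if everyone observes the last $k$ decisions, the $k$-depth of $A_n$ is $\lfloor(n-1)/k\rfloor$.

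**Theorem 1.** *In any model and any network, an agent $A_n$ of $k$-depth at least $L$ satisfies*

$$V_n\le\frac{\sigma^2}{N_L},\qquad N_L=\frac{k+7}{4}\left[1-\Big(\frac{k+3}{k+7}\Big)^{L+1}\right].\tag{9}$$

*If $|B_n|\to\infty$, asymptotic learning occurs in every identifiable model.*

*Proof:* We have $N_0=1$ and $N_{L+1}=1+N_L(k+3)/(k+7)$. Thus (9) follows from Lemma 1 by induction on $L$.

Suppose that $|B_n|\to\infty$, and fix $k$. If only $M$ agents have $k$-depth below $L$, every agent with $|B_n|\ge M+k$ has $k$-depth at least $L+1$. By induction, the $k$-depth of $A_n$ tends to infinity. Hence $\limsup V_n\le4\sigma^2/(k+7)$ for every $k$, and so $V_n\to0$.

Take a countable algebra $\{C_i\}$ generating the signal $\sigma$-field, and put $\Psi(x)=(P_x(C_i))_i\in[0,1]^{\mathbb N}$. This Borel map is injective by identifiability. The choices $\phi=\mathbf 1_{C_i}$ show that $\Psi(\alpha_n)\to\Psi(x)$ in probability.

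By Lusin's theorem, for each $\delta>0$ there is a compact set $K$ of prior probability at least $1-\delta$ on which $\Psi$ is continuous. The inverse of $\Psi$ on $\Psi(K)$ is then uniformly continuous. Both $x$ and $\alpha_n$ lie in $K$ with probability at least $1-2\delta$. Since $\delta$ is arbitrary, $\alpha_n\to x$ in probability. $\square$

### 4.2. Failure on every network of small in-degree

**Theorem 2.** *In the binary model, let $k\ge1$ and suppose that $\kappa=ks\le1/100$. On every network with $|B_n|\le k$ for all $n$, every agent satisfies $|\pi_n-1/2|\le\kappa$ after every history, and*

$$p(\alpha_n=x)\le\frac12+\frac s2\,(1+6\kappa).\tag{10}$$

The proof sums out the unobserved decisions one at a time and tracks the log-likelihood in a Fourier norm. Norms of this kind are classical in the study of spin systems at high temperature [11]. Here the interactions are themselves posteriors, so the bounds must reproduce themselves from one agent to the next without loss.

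Write $\alpha_0=x$. Every function of finitely many of the signs $\alpha_0,\alpha_1,\dots$ has a unique expansion $u=\sum_T\hat u(T)\prod_{i\in T}\alpha_i$. Define

$$\|u\|=\sum_T|\hat u(T)|,\qquad \|u\|_i=\sum_{T\ni i}|\hat u(T)|,\qquad \|u\|_{0i}=\sum_{T\supseteq\{0,i\}}|\hat u(T)|,$$

where $i\ge0$ in the second definition and $i\ge1$ in the third. Multiplying expansions gives

$$\|uu'\|\le\|u\|\|u'\|,\qquad \|uu'\|_i\le\|u\|_i\|u'\|+\|u\|\|u'\|_i,$$

$$\|uu'\|_{0i}\le\|u\|_{0i}\|u'\|+\|u\|_0\|u'\|_i+\|u\|_i\|u'\|_0+\|u\|\|u'\|_{0i}.$$

Let $F$ be a power series in one or two variables. Let $\Phi$ be a *majorant* of $F$, that is, a series whose coefficients dominate the absolute values of those of $F$. The product rules, applied term by term, give

$$\begin{aligned}\|F(u_1,u_2)\|&\le\Phi,\qquad\|F(u_1,u_2)\|_i\le\sum_a\Phi_a\|u_a\|_i,\\ \|F(u_1,u_2)\|_{0i}&\le\sum_a\Phi_a\|u_a\|_{0i}+\sum_{a,b}\Phi_{ab}\|u_a\|_0\|u_b\|_i.\end{aligned}\tag{11}$$

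Here $\Phi$ and its partial derivatives are evaluated at $(\|u_1\|,\|u_2\|)$, which must lie inside the domain of convergence.

**Lemma 2.** *Under the assumptions of Theorem 2, every set $S$ of at most $k$ agents satisfies $\|m_S\|\le2\kappa$ and $\|m_S\|_i\le2s$ for all $i\in S$.*

*Proof:* We use induction on $n=\max S$, starting from $m_\emptyset=0$. Note that $s\le\kappa\le0.01$.

*Bounds on the decision rules.* The induction hypothesis applies to $B_1,\dots,B_n$. By (7), $f(x,m)$ has the majorant $m+s(x+m)/(1-m)$. For $j\le n$ and $i\in B_j$, (11) therefore gives

$$\|f_j\|\le3.1\kappa,\quad\|f_j\|_0\le1.03s,\quad\|f_j\|_i\le2.1s,\quad\|f_j\|_{0i}\le2.1s^2.\tag{12}$$

The last two quantities vanish for agents $i\notin B_j$. In particular, $|f_j|<1$, so every history has positive probability.

*Elimination.* Set $G_n=0$ and proceed through $j=n,\dots,1$.

- If $j\in S$, put $G_{j-1}=G_j+\log(1+\alpha_jf_j)$, $W_j=0$ and $w_j=1$.
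- If $j\notin S$, write $G_j=Q_j+\alpha_jW_j$, where $Q_j$ and $W_j$ do not depend on $\alpha_j$. Put $w_j=\|W_j\|$ and

$$G_{j-1}=Q_j+\log(\cosh W_j+f_j\sinh W_j).$$

In the second case, $e^{G_{j-1}}$ is the sum of $e^{G_j}(1+\alpha_jf_j)/2$ over $\alpha_j$. Hence (8) gives $p(\alpha_S\mid x)=2^{-|S|}e^{G_0}$. Writing $G_0=Q+xh$, with $Q$ and $h$ functions of $\alpha_S$, we obtain

$$m_S=\tanh h,\qquad\|h\|=\|G_0\|_0,\qquad\|h\|_i=\|G_0\|_{0i}.\tag{13}$$

*One step.* The function $\log(\cosh w+f\sinh w)$ has the majorant $\Phi=-\log(2-\cosh w-f\sinh w)$. For $0\le w,f\le0.04$, the argument of this logarithm exceeds $0.99$, and differentiation gives

$$\Phi_w\le0.1,\qquad\Phi_f,\ \Phi_{ff}\le1.1w,\qquad\Phi_{ww},\ \Phi_{wf}\le1.1.$$

Let $j\notin S$, and suppose that $w_j\le0.04$. For $i\ne j$ we have exactly $\|Q_j\|_i=\|G_j\|_i-\|W_j\|_i$, and likewise for $\|\cdot\|_{0i}$. Thus (11) yields

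$$\|G_{j-1}\|_i\le\|G_j\|_i-0.9\|W_j\|_i+1.1w_j\|f_j\|_i\qquad(i\ge0),\tag{14}$$

$$\begin{aligned}\|G_{j-1}\|_{0i}\le\|G_j\|_{0i}+1.1\Big[&w_j\big(\|f_j\|_{0i}+\|f_j\|_0\|f_j\|_i\big)\\&+\big(\|W_j\|_0+\|f_j\|_0\big)\|W_j\|_i+\|W_j\|_0\|f_j\|_i\Big]\qquad(i\ge1).\end{aligned}\tag{15}$$

In (15) we dropped the term $-0.9\|W_j\|_{0i}$. Its negative sign is what spares us estimates of higher order. Both inequalities also hold for $i=j$, since their left sides then vanish.

For $j\in S$, use the majorant $-\log(1-f)$, whose first two derivatives are at most $1.1$ on $[0,0.04]$. This gives (14) and (15) for $i\ne j$. For $i=j\in S$ they hold after adding to their right sides, respectively,

$$1.1\|f_j\|\le3.5\kappa,\qquad1.1\|f_j\|_0(1+\|f_j\|)\le1.2s.\tag{16}$$

*Summing the steps.* We show by downward induction on $l$ that, for agents $i\ge1$,

$$\|G_l\|_i\le2.4\kappa\quad(i\notin S),\qquad\|G_l\|_{0i}\le1.5s\quad(\text{all }i).\tag{17}$$

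This is clear for $l=n$. Assume it for all $G_j$ with $j>l$. For such $j\notin S$, we have $w_j=\|G_j\|_j\le0.04$ and $\|W_j\|_0=\|G_j\|_{0j}\le1.5s$. The one-step bounds are therefore valid for all $j>l$. The sums over $j$ below run over $l<j\le n$.

Let $M=\sum_jw_j$. For $i\notin S$ with $l<i\le n$, (14) gives $w_i\le1.1\sum_{j>i}w_j\|f_j\|_i$. Since $|B_j|\le k$, (12) gives $\sum_{i\ge1}\|f_j\|_i\le2.1\kappa$. Consequently $M\le k+2.31\kappa M$, and $Ms\le1.03\kappa$.

Summing (14), with (12) and (16), we now get

$$\begin{aligned}\|G_l\|_i+0.9\sum_j\|W_j\|_i&\le2.4\kappa+3.5\kappa\,\mathbf 1_{\{i\in S\}}\qquad(i\ge1),\\ \|G_l\|_0+0.9\sum_j\|W_j\|_0&\le1.2\kappa.\end{aligned}\tag{18}$$

This proves the first part of (17). It also gives $\sum_j\|W_j\|_i\le7\kappa$ and $\sum_j\|W_j\|_0\le1.4\kappa$. Summing (15) then yields

$$\|G_l\|_{0i}\le1.2s+1.1\big[4.3s^2M+(2.6s)(7\kappa)+(2.1s)(1.4\kappa)\big]\le(1.2+29\kappa)s\le1.5s.$$

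Thus (17) holds down to $l=0$.

Finally, $\tan$ is a majorant of $\tanh$. From (13), (17) and (18),

$$\|m_S\|\le\tan(1.2\kappa)\le2\kappa,\qquad\|m_S\|_i\le\frac{1.5s}{\cos^2(1.2\kappa)}\le2s.\qquad\square$$

*Proof of Theorem 2:* Write $m=m_{B_n}$. The bound on $\pi_n$ follows from $|m|\le\|m\|\le2\kappa$.

Reveal the decisions in $B_n$ one at a time. The successive posterior means of $x$ form a martingale starting at $0$. By Lemma 2, the mean obtained on revealing $\alpha_i$ has the form $Q+\alpha_iW$, where $Q$ and $W$ depend only on the decisions already revealed and $|W|\le2s$. Each increment thus has variance at most $4s^2$, so $\mathbb Em^2\le4ks^2$. By (7),

$$\mathbb E[x\alpha_n]=\mathbb Em^2+\mathbb E[(1-m^2)g(m)]\le4\kappa s+s(1+2\kappa),$$

which is (10). $\square$

### 4.3. The threshold

For $k\ge3$, define

$$\gamma_k=\frac1{(\sqrt k+\sqrt{k-2})^2},\qquad R(r)=\gamma+\frac{kr^2}{1+2r}.\tag{19}$$

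The map $R$ is increasing on $[0,\infty)$, and

$$(1+2r)(R(r)-r)=(k-2)r^2-(1-2\gamma)r+\gamma.$$

It has a positive fixed point if and only if $1-2\gamma\ge2\sqrt{(k-2)\gamma}$, that is, if and only if $\gamma\le\gamma_k$. In that case the smallest one satisfies $r_*\le2\gamma/(1-2\gamma)<3\gamma$, because $\gamma_k<1/6$.

**Theorem 3.** *Let $k\ge3$.*

*(a) There is a network with in-degrees at most $k$ such that, in the binary and Gaussian-state models, $\frac1n\sum_{i\le n}V_i\to0$ whenever $\gamma>\gamma_k$.*

*(b) In the Gaussian-state model with $\gamma\le\gamma_k$, the infimum of $V_n$ over all agents and all networks with in-degrees at most $k$ equals $v/(1+r_*)$. This exceeds $v/(1+3\gamma)$, the error of an observer of three signals.*

*Proof:* By rescaling and an affine change of $\phi$, we may assume that $\psi(x)=x$ and $v=1$. Put $t_n=1-V_n$ and $r_n=1/V_n-1$. Then $\mathbb E[x\alpha_n]=\mathbb E[x\mu_n]=\mathbb E\mu_n^2=t_n$. In both models $\mathbb E[\alpha_n\mid x]$ is linear in $x$, so it equals $t_nx$.

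(a) Consider an agent whose ancestors form a full $k$-ary tree. Its $k$ observed decisions are independent given $x$ and share the same values $t$ and $r$. Their sum divided by $kt$ is a conditionally unbiased estimate of $x$, with error variance

$$\frac{1-t^2}{kt^2}=\frac{1+2r}{kr^2}.$$

The best linear combination of this estimate and $\phi(y_n)$ has mean square error $1/(1+R(r))$. Hence $r_n\ge R(r)$, with equality in the Gaussian-state model. Leaves likewise have $r_n\ge R(0)$. If $\gamma>\gamma_k$, the iterates of $R$ diverge, so the error at the root tends to zero with the height of the tree.

To make most agents roots of tall trees we use butterfly networks, as was done for utility maximizers in [12]. Block $D$ consists of the agents $(d,c)$ with $0\le d\le D$ and $c\in\{1,\dots,k\}^D$. Agents with $d=0$ observe nobody. For $d\ge1$, agent $(d,c)$ observes the $k$ agents $(d-1,c')$ for which $c'$ agrees with $c$ outside coordinate $d$. Its ancestors form a full $k$-ary tree of height $d$.

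Let the blocks $D=1,2,\dots$ act in turn, each in order of $d$. At any time during block $D+1$, at least $(D+1)k^D$ agents have acted, and at most $2d_0k^{D+1}$ of them have $d<d_0$. This fraction vanishes for every fixed $d_0$, which proves (a).

(b) We adapt the recursion used for noisy circuits by Evans and Schulman [13] and for Bayesian networks by Polyanskiy and Wu [14]. Here the contraction coefficient depends on what the agent knows, and has to be bounded within the induction.

All variables are jointly Gaussian, and $\alpha_j=\mu_j+\xi_j$, where $\xi_j\sim\mathcal N(0,V_j)$ is independent of $(x,y_{1:j},\alpha_{1:j-1})$. For a vector $Z$ of these variables, let $J(Z)=1/\operatorname{Var}(x\mid Z)-1$. Put

$$\eta=\frac{r_*}{1+2r_*},\qquad b=\eta r_*,$$

so that $\gamma+kb=r_*$. We claim that

$$J(\alpha_S)\le|S|\,b\qquad\text{for every finite set }S.\tag{20}$$

This is trivial for $S=\emptyset$. We use induction on $j=\max S$, and put $S'=S\setminus\{j\}$. The induction hypothesis gives

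$$r_j=J(\alpha_{B_j})+\gamma\le r_*,\qquad J(\alpha_{S'},\mu_j)\le J(\alpha_{S'\cup B_j})+\gamma\le|S'|b+r_*.\tag{21}$$

Given $(x,\alpha_{S'})$, the variable $\mu_j$ is Gaussian. Let $c$ be the coefficient of $x$ in its mean, and let $\nu$ be its variance. Then $\nu>0$, since $\mu_j$ puts positive weight on $y_j$. Also

$$\nu\le\operatorname{Var}(\mu_j\mid x)=t_j-t_j^2=t_jV_j.$$

Bayes' rule gives

$$J(\alpha_{S'},\mu_j)-J(\alpha_{S'})=\frac{c^2}{\nu},\qquad J(\alpha_S)-J(\alpha_{S'})=\frac{c^2}{\nu+V_j}.$$

Moreover, $\nu/(\nu+V_j)\le t_j/(1+t_j)=r_j/(1+2r_j)\le\eta$. Therefore

$$J(\alpha_S)\le(1-\eta)J(\alpha_{S'})+\eta J(\alpha_{S'},\mu_j)\le|S'|b+\eta r_*=|S|b.$$

This proves (20), and then (21) gives $V_j\ge1/(1+r_*)$ for all $j$. On full trees, the values of $r$ are the iterates of $R$ from $0$, which increase to $r_*$. Hence the bound is sharp. $\square$

The transition for a Gaussian state is thus discontinuous. At $\gamma=\gamma_k$, no agent in any network of in-degree at most $k$ is as well informed as an observer of three signals. For every larger $\gamma$, the average error can be driven to zero.

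Part (b) also shows that the order $1/k$ in Theorem 1 is optimal. For the Gaussian prior with $v=\gamma_k\sigma^2$, every network of in-degree at most $k$ has $V_n>\sigma^2/(\gamma_k^{-1}+3)>\sigma^2/(4k)$.

**Corollary 1.** *A network with nondecreasing in-degrees yields asymptotic learning in every identifiable model if and only if $|B_n|\to\infty$.*

*Proof:* Sufficiency is Theorem 1. Otherwise the in-degrees are bounded, and Theorem 2 applies to (3) for small $\rho$. $\square$

Some restriction on the in-degrees is needed here. If odd agents observe all earlier odd agents and even agents observe only their immediate predecessor, then $V_n\to0$ by Theorem 1 and Lemma 1.

**Corollary 2.** *In the binary model, let $k^*$ be the least $k$ for which some network with in-degrees at most $k$ makes the expected fraction of wrong decisions tend to zero. Then*

$$\frac1{100s}<k^*\le\Big\lceil\frac1{4s}\Big\rceil+2,\qquad\text{and in model (3),}\qquad\frac1{25\rho}<k^*\le\Big\lceil\frac1\rho\Big\rceil+2.$$

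*Proof:* The lower bounds follow from Theorem 2 and (4). The upper bounds follow from Theorem 3(a) and (6), with $\phi=z$ and $\phi=y$ respectively, since $\gamma_k<1/(4(k-2))$. $\square$

## 5. NUMERICAL RESULTS

Table 1 evaluates the proved bounds for model (3); no simulation is involved. Its first row corresponds to $\theta=0.2$ and $\sigma_w=1$, the weakest signal considered in [6]. The last column uses (6) and (9), by which the bound on the error probability tends to $8/((k+7)\rho)$ as the $k$-depth grows.

**Table 1.** Consequences of Theorems 1–3 for model (3).

| $\rho$ | Every network fails if in-degrees are at most | $p(\alpha_n=x)$ is then at most | Fraction of errors vanishes on the butterfly with $k=$ | Error below $0.1$ at large $k$-depth, on any network, for $k=$ |
|---|---|---|---|---|
| 0.04 | 1 | 0.5053 | 27 | 2,000 |
| 0.01 | 4 | 0.5014 | 102 | 8,000 |
| 0.001 | 40 | 0.5002 | 1,002 | 80,000 |

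Neither kind of decision making dominates the other. In model (3), deterministic agents learn for every $\rho>0$ even if each sees only its predecessor [4], whereas random agents need in-degrees of order $1/\rho$. On the other hand, every deterministic network defeats utility maximizers for some informative binary signal [5, Proposition 2], whereas random agents learn from all informative signals on every network with diverging in-degrees.

## 6. CONCLUSION

We analyzed posterior sampling by Bayesian agents on arbitrary known, deterministic networks. Diverging in-degrees guarantee learning in every identifiable model. For two equally likely hypotheses, the in-degree needed for a vanishing fraction of errors is of the order of the inverse signal strength, and well below that level no topology helps appreciably. For a Gaussian state and in-degree $k\ge3$, the threshold is exactly $\gamma_k$, and below it trees are extremal among all networks.

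Two questions remain open. For two hypotheses, our bounds on $k^*$ differ by a factor of about 25 for weak signals. In addition, Theorem 3(a) controls the average error, and we have not shown that every late agent can learn when the in-degrees are bounded.
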